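\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\def\hY{\hat Y}
\def\tY{\tilde Y}
\def\cE{{\mathcal E}}

\begin{document}
\title{On the Rate of Superposition Forwarding for Gaussian Relay Channels
with Arbitrary Coding Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Cover--El Gamal superposition of decode-and-forward (DF) and
compress-and-forward (CF) on the scalar full-duplex Gaussian relay channel
with independent noises. The inputs and auxiliary variables may have any
distribution. Let $S$, $A$ and $B$ be the signal-to-noise ratios of the
direct, source--relay and relay--destination links, and let
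$B_*=A(1+S+A)^2/S^2$. The optimized superposition rate equals the DF rate if
$B\le (A-S)/4$, and exceeds it if $B\ge A-S$. It equals the Gaussian CF rate
if $1+S+A+B\ge 32B_*[1+\ln((1+S+A)/S)]$, and exceeds it if
$1+S+A+B\le B_*/80$. The range in which superposition beats both rates is
thus located up to a factor of four at one end and a logarithmic factor at the
other. We also give a channel on which non-Gaussian distributions achieve more
than all Gaussian ones, even when the latter use time sharing and power
control.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the relay channel of van der Meulen \cite{vand71}, a third
terminal overhears a source and helps it to reach a destination. Cover and
El~Gamal \cite{coga79} gave the two basic strategies. In Decode and Forward
(DF) the relay recovers the message, and in Compress and Forward (CF) it sends
a description of its observation. Their Theorem~7 superimposes the two.
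Following Ramalingam and Wang \cite{rawa10}, we call this scheme superposition
forwarding (SF). Its rate $R_{SF}$ is a supremum over two inputs and three
auxiliary variables.

For the Gaussian relay channel, the main theorem of \cite{rawa10} asserts that
\begin{equation}\label{eq.id}
 R_{SF}=\max\{R_{DF},R_{CF}\}
\end{equation}
when all variables are restricted to be jointly Gaussian. Non-Gaussian
distributions are left there as an open direction. The formal statement in
\cite{rawa10} allows correlated inputs in the CF term. With the usual CF rate,
which we use throughout, \eqref{eq.id} needs a condition on the channel: Luo,
Gohary and Yanikomeroglu \cite{lugy13} showed that Gaussian SF beats both rates
where they cross (see also \cite[Sec.~2.1]{elgn22}). They also gave regions in
which Gaussian SF reduces to DF or CF. These reductions leave open what other
distributions can do. Time sharing is known to improve CF at low power
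\cite{elmz06}, and the best distribution for CF alone is listed as unknown in
\cite[Ch.~16]{elki11}.

In this paper we drop the Gaussian restriction. We prove \eqref{eq.id} over
all distributions when the relay--destination link is below one explicit
threshold or above another. We also show that both thresholds are nearly best
possible. Section~\ref{sec.df} treats the DF threshold, to within a factor of
four. Section~\ref{sec.main} treats the CF threshold, to within a logarithmic
factor, and gives a channel on which no time-shared Gaussian distribution is
optimal. Section~\ref{sec.num} applies the results to the example of
\cite{rawa10}, and Section~\ref{sec.conc} concludes. All our statements
concern $R_{SF}$, not the capacity.

The upper bounds couple the destination noise to the relay noise. This idea is
due to Bai, Wu and \"Ozg\"ur \cite{bawo20}, who used it to rederive the
geometric converse of \cite{wubo19}. The comparison with an artificial receiver
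follows Gohari and Nair \cite{gona22}, and the use of a Brownian drift to
represent entropy follows F\"ollmer and Lehec \cite{lehe13}. The new step is a
coupling, built from an innovations process, that loses nothing at the Gaussian
CF point. The lower bound on the CF side uses the Hermite perturbations of Abbe
and Zheng \cite{abzh12}, applied to the input and the quantizer together.
Related perturbations are used for the interference channel in
\cite{liu22,wyda26}.

Notation: Rates are in nats and $C(x)=\frac12\ln(1+x)$. We write $h(\cdot)$
for differential entropy and $\|\cdot\|$ for the $L^2$ norm of a random
variable.

\section{Preliminaries}

\subsection{Gaussian relay channel}
After scaling, the relay and the destination receive
\[
 Y_2=\sqrt A\,X_1+Z_1,\qquad Y_3=\sqrt S\,X_1+\sqrt B\,X_2+Z_2 .
\]
Here $S,A,B>0$, the noises are independent $N(0,1)$ variables, and
$\E X_1^2\le1$, $\E X_2^2\le1$. In the notation of \cite{rawa10}, $S=P_1/N_2$,
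$A=a^2P_1/N_1$ and $B=b^2P_2/N_2$. We put $Y=\sqrt S\,X_1+Z_2$.

\subsection{Known achievable rates}
A distribution is \emph{admissible} if it meets the power constraints, factors
as
\[
 P_V\,P_{U|V}\,P_{X_1|U}\,P_{X_2|V}\,P_{Y_2,Y_3|X_1,X_2}\,P_{\hY|Y_2,U,X_2},
\]
and satisfies
\begin{equation}\label{eq.con}
 I(X_2;Y_3|V)\ge I(\hY;Y_2|U,X_2,Y_3).
\end{equation}
The variables $U,V,\hY$ take values in arbitrary standard Borel spaces. The
rate of the distribution is $\min\{T_1,T_2\}$, where
\begin{align*}
 T_1&=I(U;Y_2|X_2,V)+I(X_1;Y_3,\hY|U,X_2),\\
 T_2&=I(X_1,X_2;Y_3)-I(\hY;Y_2|U,X_1,X_2,Y_3).
\end{align*}
The supremum of these rates is $R_{SF}$ \cite[Theorem~7]{coga79}. Time sharing
and power control are included, since a time-sharing variable can be made part
of both $U$ and $V$.

Taking $U=X_1$, $V=X_2$ and a constant $\hY$ gives
\[
 R_{DF}=\max_{0\le\rho\le1}
 \min\bigl\{C(A(1-\rho^2)),\,C(S+B+2\rho\sqrt{SB})\bigr\}.
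\]
If $A\le S+B$, then $R_{DF}=C(A)$. Otherwise the maximum is attained where the
two terms are equal, at
\[
 \rho_*=\sqrt{(1-S/A)(1-B/A)}-\sqrt{SB}/A .
\]

For CF we define
\begin{equation}\label{eq.par}
 m_0=\frac{1+S+A}{1+S+A+B},\quad L=Am_0,\quad w=S+A-L,\quad
 \mu=\frac{L}{1+w},\quad \kappa_0=\frac12\ln\frac1{m_0}.
\end{equation}
Take $U,V$ constant and independent $N(0,1)$ inputs, and let $\hY$ be $Y_2$
plus Gaussian noise of variance $m_0/(1-m_0)$. This gives the Gaussian CF rate
\begin{equation}\label{eq.cf}
 R_{CF}=C\Bigl(S+\frac{AB}{1+S+A+B}\Bigr)=C(w)=C(S+B)-\kappa_0 .
\end{equation}
Thus $L$ is the signal-to-noise ratio lost through quantization, and
$R_{SF}\ge\max\{R_{DF},R_{CF}\}$.

\subsection{Bounds that hold for every distribution}
We use three standard facts. Let $X$ have finite variance, let $Z\sim N(0,1)$
be independent of $(X,K)$, and let $\mmse(x)=\E\Var(X|\sqrt x\,X+Z,K)$.
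\begin{enumerate}
\item[(F1)] The function $\mmse$ is continuous on $[0,\infty)$, and
$\frac{d}{dx}I(X;\sqrt x\,X+Z|K)=\frac12\mmse(x)$ \cite{gusv05,gwsv11}.
\item[(F2)] If $\mmse(x_0)=q/(1+qx_0)$, then $\mmse(x)\le q/(1+qx)$ for
$x\ge x_0$ and $\mmse(x)\ge q/(1+qx)$ for $x\le x_0$. This is the
single-crossing property \cite{gwsv11}. It follows from the linear estimation
bound $\mmse(x+y)\le\mmse(x)/(1+y\mmse(x))$.
\item[(F3)] If $\Theta=f(K)+\Xi+Z_0$, with $Z_0\sim N(0,v)$ independent of
$(X,K,\Xi)$, then $I(X;\Theta|K)\le C(\|\Xi\|^2/v)$. This is the maximum
entropy property of the Gaussian law.
\end{enumerate}

For an admissible distribution, define
\begin{gather*}
 F_U(x)=I(X_1;\sqrt x\,X_1+Z|U),\qquad F_V(x)=I(X_1;\sqrt x\,X_1+Z|V),\\
 p=\E\Var(X_1|V),\qquad r=\E\Var(X_2|V),\qquad \rho=\sqrt{(1-p)(1-r)},\\
 \kappa=I(\hY;Y_2|U,X_1,X_2),\qquad \Gamma=F_V(A)-F_V(S)-F_U(A)+F_U(S).
\end{gather*}
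The difference $F_V(x)-F_U(x)=I(U;\sqrt x\,X_1+Z|V)$ is nondecreasing in $x$.
By (F1) and (F2),
\begin{equation}\label{eq.FV}
 F_V(y)-F_V(x)\le C(yp)-C(xp)\le C(y)-C(x),\qquad 0\le x\le y.
\end{equation}

\begin{lemma}\label{lem.three}
For an admissible distribution, $\kappa$ is finite and the rate $R$ satisfies
\begin{align}
 R&\le F_V(A)-F_U(A)+I(X_1;Y,\hY|U,X_2),\label{eq.b1}\\
 R&\le C(S+B+2\rho\sqrt{SB})-\kappa,\label{eq.b2}\\
 R&\le \Gamma+C(Sp+Br)-\kappa.\label{eq.b3}
\end{align}
\end{lemma}
\begin{IEEEproof}
Given $V$, the input $X_2$ is independent of $(U,X_1)$. Hence the right side of
\eqref{eq.b1} is $T_1$. Also $\E X_1X_2=\E\{\E[X_1|V]\E[X_2|V]\}\le\rho$, and the
term subtracted in $T_2$ equals $\kappa$. This gives \eqref{eq.b2}.

The right side of \eqref{eq.con} equals $I(\hY;X_1|U,X_2,Y_3)+\kappa$, and the
left side equals $I(X_1,X_2;Y_3|V)-F_V(S)$. Moreover
$T_1=F_V(A)-F_U(A)+F_U(S)+I(\hY;X_1|U,X_2,Y_3)$. So \eqref{eq.con} is
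equivalent to
\begin{equation}\label{eq.con2}
 T_1\le\Gamma+I(X_1,X_2;Y_3|V)-\kappa .
\end{equation}
Since $I(X_1,X_2;Y_3|V)\le C(Sp+Br)$, we get $\kappa<\infty$ and
\eqref{eq.b3}.
\end{IEEEproof}

\section{Superposition versus Decode and Forward}\label{sec.df}

We begin with the simpler comparison. It uses Lemma~\ref{lem.tal} of the
appendix, which is an elementary form of the coupling needed later.

\begin{theorem}\label{th.df}
(a) We have $R_{SF}=R_{DF}$ if $B\le(A-S)/4$. More generally, this holds if
$A>S+B$ and
\begin{equation}\label{eq.dfcond}
 \frac{A\rho_*^2}{B}+\frac{A(A-S)\rho_*}{S\sqrt{SB}}\ge1 .
\end{equation}
(b) We have $R_{SF}>R_{DF}$ if $B\ge A-S$.
\end{theorem}

\begin{IEEEproof}
(a) If $A\ge S+4B$, then $A(1-x^2)\ge S+B+2x\sqrt{SB}$ at $x=\sqrt{B/A}$. So
$\rho_*^2\ge B/A$, and \eqref{eq.dfcond} holds. It remains to prove the general
statement.

Suppose that an admissible distribution has rate $R>R_{DF}$. By \eqref{eq.b2},
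$\rho>\rho_*$. Hence $1-p>\rho_*^2$, and $\gamma:=R-C(Ap)$ is positive. Put
\[
 a=(A-S)/S,\qquad D=e^{2R}-(1+Ap)>0 .
\]
From \eqref{eq.b1}, \eqref{eq.FV} and Lemma~\ref{lem.tal} we get
$\kappa\ge a\gamma$. Since $\Gamma\le C(Ap)-C(Sp)$, the bound \eqref{eq.b3}
then gives $(A/S)\gamma\le C(Br/(1+Sp))$. Using $(1+x)^{S/A}\le1+xS/A$, we
obtain
\begin{equation}\label{eq.d1}
 D=(1+Ap)(e^{2\gamma}-1)\le Br\,\frac{S(1+Ap)}{A(1+Sp)}\le Br .
\end{equation}
Next, $e^{2\kappa}\ge1+a(1-e^{-2\gamma})$. So \eqref{eq.b2} gives
$e^{2R}+aD\le1+S+B+2\rho\sqrt{SB}$. As $R>R_{DF}$,
\begin{equation}\label{eq.d2}
 aD\le2(\rho-\rho_*)\sqrt{SB}.
\end{equation}
Finally, $e^{2R}>1+A(1-\rho_*^2)$ and $1-p=(1-p)r+\rho^2$. Therefore
\[
 D>A(1-p)r+A(\rho^2-\rho_*^2)\ge A\rho_*^2r+2A\rho_*(\rho-\rho_*)
 \ge D\Bigl(\frac{A\rho_*^2}{B}+\frac{Aa\rho_*}{\sqrt{SB}}\Bigr),
\]
where the last step uses \eqref{eq.d1} and \eqref{eq.d2}. This contradicts
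\eqref{eq.dfcond}.

(b) Here $R_{DF}=C(A)\le C(S+B)$. Fix $\Delta>0$ with $w'=S+A/(1+\Delta)>A$.
Let $Q$ be Bernoulli$(\epsilon)$ and let $G_0,\dots,G_3$ be $N(0,1)$, all
independent. With $\alpha=\epsilon^{3/2}$, put
\[
 V=(Q,G_0),\qquad X_1=\sqrt\alpha\,G_0+\sqrt{1-\alpha}\,G_1,\qquad
 X_2=(G_0+G_2)/\sqrt2 .
\]
When $Q=0$, take $U=(V,X_1)$ and $\hY=0$. When $Q=1$, take $U=V$ and
$\hY=Y_2+\sqrt\Delta\,G_3$. As $\epsilon\to0$, the left side of \eqref{eq.con}
has a positive limit and the right side is $O(\epsilon)$. Also
\begin{align*}
 T_1&=C(A)+\epsilon[C(w')-C(A)]-O(\epsilon^{3/2}),\\
 T_2&=C(S+B+\epsilon^{3/4}\sqrt{2SB})-O(\epsilon).
\end{align*}
Both exceed $C(A)$ for small $\epsilon$.
\end{IEEEproof}

\section{Superposition versus Compress and Forward}\label{sec.main}

\subsection{Main result}
Define
\[
 B_*=\frac{A(1+S+A)^2}{S^2},\qquad
 \chi=\frac{B_*}{1+S+A+B}=\frac{L(1+S+A)}{S^2},\qquad
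 \Lambda=1+\ln\frac{1+S+A}{S}.
\]
The proof of the next theorem relies on Lemmas~\ref{lem.key} and
\ref{lem.herm}, which are stated and proved in the appendix.

\begin{theorem}\label{th.main}
(a) We have $R_{SF}=R_{CF}$ if $\chi\le1/(32\Lambda)$. More generally, this
holds if, for some $s\in(0,S-L)$ and $\theta=L/s$,
\begin{equation}\label{eq.cfcond}
 3\theta(1+\theta)^2\ln\Bigl(1+\frac1\theta\Bigr)\le\frac{2(S-L-s)}{1+A+s}.
\end{equation}
(b) We have $R_{SF}>R_{CF}$ if $\chi\ge80$.
\end{theorem}

\begin{IEEEproof}
(a) We first check that $\chi\le1/(32\Lambda)$ implies \eqref{eq.cfcond} with
$s=S/2$. Let $n=(1+S+A)/S>1$ and $y=L/S=\chi/n$. The function $x\ln(2+n/x)$
increases with $x$, so
\[
 ny\ln(2+1/y)=\chi\ln(2+n/\chi)\le\frac{\ln(34\Lambda n)}{32\Lambda}\le\frac18 .
\]
This forces $y\le0.04$, and hence $\theta=2y\le0.08$. The left side of
\eqref{eq.cfcond} is then at most $7y\ln(2+1/y)\le7/(8n)$. The right side is at
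least $0.92/n$.

Now assume \eqref{eq.cfcond}, and take an admissible distribution with rate
$R$. Add $\mu$ times \eqref{eq.b3} to \eqref{eq.b1}, and apply
Lemma~\ref{lem.key}. The terms in $\kappa$ cancel. By \eqref{eq.cf},
\[
 (1+\mu)(R-R_{CF})\le\Sigma:=F_V(A)-F_U(A)+F_U(A+s)-C(A+s)+\mu\Gamma .
\]
We show that $\Sigma\le0$ in two cases.

In the first case, $A\le S$. Since $F_V-F_U$ is nondecreasing, $\Gamma\le0$ and
$\Sigma\le F_V(A+s)-C(A+s)\le0$.

In the second case, $A>S$. Choose $q\in[0,1]$ with
$\E\Var(X_1|Y_2,U)=q/(1+qA)$. By (F1) and (F2),
\begin{align*}
 F_U(A+s)-F_U(A)&\le C(q(A+s))-C(qA),\\
 F_U(A)-F_U(S)&\ge C(qA)-C(qS).
\end{align*}
Together with \eqref{eq.FV}, these give $\Sigma\le f(q)-f(1)$, where
\[
 f(x)=C(x(A+s))-C(xA)-\mu[C(xA)-C(xS)].
\]
The derivative $f'(x)$ has the sign of $s-\mu(A-S)(1+x(A+s))/(1+xS)$. This
expression decreases with $x$, so it suffices to show that it is nonnegative at
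$x=1$. Since $(1+\theta)\ln(1+1/\theta)\ge1$, condition \eqref{eq.cfcond} gives
$\theta\le S/A$. Since $A+s\le w$,
\[
 \mu(A-S)(1+A+s)\le LA=\theta sA\le s(1+S).
\]
Thus $f(q)\le f(1)$, which proves (a).

(b) If $L>S$, then $w<\min\{A,S+B\}$, so $R_{SF}\ge R_{DF}>R_{CF}$. Assume from
now on that $L\le S$.

Suppose that $A\le5S$. Then $80\le\chi\le(1+6S)/S$, so $\mu\le S\le1/74$. Since
$w\le6S$,
\[
 \frac\mu{w^2}=\frac{\chi S^2}{(1+S+A)(1+w)w^2}\ge\frac{80}{36(1+6S)^2}
 >1.8>(1+\mu)^2 .
\]
So condition \eqref{eq.h2} of Lemma~\ref{lem.herm} holds.

Suppose instead that $t=S/A<1/5$. Then $A\le w\le1.2A$ and $\mu\le m_0\le t$.
The number $\varrho$ in Lemma~\ref{lem.herm} satisfies
\[
 -\ln\varrho=\ln\Bigl(1+\frac{t-m_0}{1+w}\Bigr)-2\ln\Bigl(1-\frac{m_0}{1+w}\Bigr)
 \le\frac{t+1.5m_0}{1+w}\le\frac{2.5t}{1+w}=:\gamma .
\]
For $k=2+\lfloor2/\gamma\rfloor$ we have
$\binom k2\varrho^{k-2}\ge2/(e\gamma)^2$. Using $1+w\ge(1+S+A)/1.2$, we get
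\[
 \binom k2\varrho^{k-2}\frac{\mu(1-m_0)^2}{w^2}
 \ge\frac{1.28}{6.25e^2}\cdot\frac{L(1+w)A^2}{S^2w^2}
 \ge\frac{1.28\,\chi}{6.25e^2(1.2)^3}>1.2>1+\mu .
\]
So condition \eqref{eq.hk} of Lemma~\ref{lem.herm} holds.
\end{IEEEproof}

Combining the two theorems gives the following form of \eqref{eq.id}, with no
restriction on the distributions.

\begin{corollary}\label{cor}
The identity \eqref{eq.id} holds if $B\le(A-S)/4$ or
$1+S+A+B\ge32\Lambda B_*$. It fails if $B\ge A-S$ and $1+S+A+B\le B_*/80$.
\end{corollary}

\subsection{Loss caused by the Gaussian assumption}
Call an admissible distribution \emph{time-shared Gaussian} if $U$ and $V$ both
contain a finite-valued variable $Q$, given which all variables are jointly
Gaussian. The auxiliary variables may be vectors, and the power constraints
apply only on average over $Q$. A constant $Q$ gives the jointly Gaussian
distributions of \cite{rawa10}.

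\begin{theorem}\label{th.ng}
For $(S,A,B)=(1,10^4,10^{10})$, every time-shared Gaussian distribution has
rate at most $R_{CF}$, whereas $R_{SF}>R_{CF}$.
\end{theorem}

\begin{IEEEproof}
Here $\chi>100$, so $R_{SF}>R_{CF}$ by Theorem~\ref{th.main}. Put
$t=S/A=10^{-4}$. Both $m_0$ and $\mu$ lie within $0.1\%$ of $10^{-6}$.

Take a time-shared Gaussian distribution with rate $R$, and fix a value of $Q$.
Let $x=\Var(X_1|V)$ and $y=\Var(X_1|U)\le x$. Given $(U,X_2)$, the variable
$\hY$ is equivalent to $Y_2$ plus Gaussian noise of variance $m/(1-m)$, for
some $m\in(0,1]$. Put $\zeta(x)=Ax/(1+Ax)$ and
$\delta=\zeta(x)-\zeta(y)\in[0,1]$. With expectations over $Q$, we have
$2T_1-2\mu\kappa=\E\Psi$, where
\[
 \Psi=\ln(1+Ax)+\ln\bigl(1+(t-m)\zeta(y)\bigr)+\mu\ln m ,
\]
and
\[
 2\Gamma=\E\ln\frac{1-(1-t)\zeta(y)}{1-(1-t)\zeta(x)}\le\frac{\E\delta}t .
\]
For $x>0$, let $f(x)$ be the maximum of $\Psi$ over $m>0$ when $y=x$. A direct
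calculation gives
\[
 f(x)=(1+\mu)\ln(1+x(S+A))-\mu\ln x+\text{const},
\]
with $f(1)=2R_{CF}-2\mu\kappa_0$ and $f'(1)=w/(1+w)$. This function is concave
for $x\ge0.01$. We claim that
\begin{equation}\label{eq.tan}
 \Psi\le f(1)+f'(1)(x-1)-t\delta/8 .
\end{equation}
If $x\le0.01$, then $\Psi\le\ln102$ and the right side exceeds $8$. If
$x>0.01$, it suffices to show that $\Psi\le f(x)-t\delta/8$. For $m\le t/2$,
replacing $y$ by $x$ raises $\Psi$ by at least $t\delta/8$. For $m>t/2$, we have
$\Psi\le\ln(1+Ax)+t/2$, while the choice $m=m_0$ shows that
$f(x)\ge\ln(1+Ax)+0.97t-0.14t$. This proves \eqref{eq.tan}.

Put $\alpha=1-p=1-\E x$ and $\beta=1-r$. The average of \eqref{eq.tan} and the
bounds \eqref{eq.b2} and \eqref{eq.b3} give
\begin{align*}
 2(R-R_{CF})&\le2\mu(\kappa-\kappa_0)-\alpha/2-t\E\delta/8,\\
 2(R-R_{CF})&\le-2(\kappa-\kappa_0)+2\sqrt{\alpha\beta/B},\\
 2(R-R_{CF})&\le-2(\kappa-\kappa_0)-\beta/2+\E\delta/t .
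\end{align*}
Add these with weights $1$, $\mu-\lambda$ and $\lambda$, where
$\lambda=t^2/8<\mu$. The right sides sum to at most
$2\mu\sqrt{\alpha\beta/B}-(\alpha+\lambda\beta)/2$. This is nonpositive because
$2\mu/\sqrt B\le\sqrt\lambda$.
\end{IEEEproof}

\subsection{Discussion}
For any $S$ and $A$, Theorem~\ref{th.main}(a) applies once $B$ is large enough.
If $S\ge1$ and $A\le S/120$, it applies for every $B$. Since CF is a special
case of SF, Gaussian inputs and Gaussian quantization are then also optimal for
CF itself.

When $A\ge\max\{1,S\}$, the threshold $B_*$ is of order $A^3/S^2$. The rates
$R_{DF}$ and $R_{CF}$ cross at $1+S+B=A(1+A)/S$, which is of order $A^2/S$. So
for large $A/S$, the identity \eqref{eq.id} keeps failing far beyond the
crossing point considered in \cite{lugy13}. The reason can be seen in the
perturbation of Lemma~\ref{lem.herm}. A ripple in the input density makes the
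remaining uncertainty about $X_1$ depend on $Y_2$, and the relay quantizes more
finely where this uncertainty is larger.

The factor $\Lambda$ in Theorem~\ref{th.main}(a) cannot be replaced by a
constant. To see this we use on--off signalling, as in \cite{elmz06}. In
Gaussian CF, switch off the source and the quantizer for a fraction $\epsilon$
of the time, and use source power $1/(1-\epsilon)$ otherwise. Let
$j(x)=C(x)-x/(2+2x)$, so that $j(x)\le x^2/4$. At $\epsilon=0$, the quantity
$t_1+\mu t_2$ of Lemma~\ref{lem.tan} has derivative
\[
 \mu\kappa_0-j(w)-\mu j\Bigl(\frac S{1+B}\Bigr)\ge\mu\kappa_0-\frac{(1+\mu)w^2}4 .
\]
For $A=S$, this is positive when $\chi\ln(1/(\chi S))>2(1+2S)^2$. Hence, for
any fixed $\chi>0$, we have $R_{SF}>R_{CF}$ when $A=S$ is small enough.

\section{Numerical Result}\label{sec.num}

In the example of \cite{rawa10}, the relay lies at position $d\in(0,1)$ on the
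line from the source to the destination, and $S=5$, $A=5/d^2$, $B=5/(1-d)^2$.
The theorems give the following, over all distributions.
\begin{enumerate}
\item For $d\le0.45$, $R_{SF}=R_{DF}$. The second term of \eqref{eq.dfcond} is
$\rho_*(1-d^2)(1-d)/d^4$. It decreases with $d$ and exceeds $1.5$ at $d=0.45$.
\item For $0.47\le d\le0.60$, $R_{SF}>\max\{R_{DF},R_{CF}\}$. Here $A\le S+B$,
so Theorem~\ref{th.df}(b) applies. Also $A(1+A)\ge S(1+S+B)$, so
$R_{DF}\ge R_{CF}$.
\item For $d\ge0.91$, $R_{SF}=R_{CF}$. Take $s=2$ in \eqref{eq.cfcond}. At
$d=0.91$, the left side is below $0.57$ and the right side is above $0.63$. As
$d$ grows, the left side decreases and the right side increases.
\end{enumerate}
We make no claim for the remaining positions.

\section{Conclusion}\label{sec.conc}

We compared the superposition rate, optimized over all distributions, with the
DF and Gaussian CF rates. Superposition gives no gain below one explicit
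threshold on the relay--destination link or above another. The first threshold
is tight within a factor of four, and the second within a constant multiple of
$\Lambda$. On at least one channel between them, time-shared Gaussian
distributions are strictly suboptimal. The exact thresholds and the size of the
gain between them remain open.

\appendix

\subsection{Two lemmas needed for the upper bounds}

Fix an admissible distribution, and write $X=X_1$, $\Omega=(U,X_2)$ and
$H=(X,\Omega,\hY)$. The pair $(X,\Omega)$ is independent of $Z_1$, and $\hY$ is
generated from $(Y_2,\Omega)$. The quantity $I(X;Y,\hY|\Omega)$ does not change
if the noise in $Y$ is replaced by any $N(0,1)$ variable that is independent of
$H$. Both proofs choose such a variable that is correlated with $Z_1$.

\begin{lemma}\label{lem.tal}
If $A>S$, then $I(X;Y,\hY|\Omega)\le F_U(A)+S\kappa/(A-S)$.
\end{lemma}
\begin{IEEEproof}
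We follow the transport argument of \cite{bawo20}. Talagrand's inequality
\cite{tala96} says that the quantile coupling of a law $P$ with $N(0,1)$ has
mean squared difference at most $2D(P\|N(0,1))$. For the law of $Z_1$ given
$H$, this divergence averages to $\kappa$. So there is $G\sim N(0,1)$,
independent of $H$, with $\|G-Z_1\|^2\le2\kappa$.

Let $t=S/A$, and let $Z_0\sim N(0,1-t)$ be independent of everything else. We
may take
\[
 Y=\sqrt S\,X+\sqrt t\,G+Z_0=\sqrt t\,Y_2+\sqrt t\,(G-Z_1)+Z_0 .
\]
By (F3),
\[
 I(X;Y,\hY|\Omega)\le I(X;Y_2|\Omega)+I(X;Y|Y_2,\hY,\Omega)
 \le F_U(A)+C\Bigl(\frac{2t\kappa}{1-t}\Bigr).
\]
The claim follows from $C(x)\le x/2$.
\end{IEEEproof}

\begin{lemma}\label{lem.key}
If $s\in(0,S-L)$ satisfies \eqref{eq.cfcond}, then
\[
 I(X;Y,\hY|\Omega)\le F_U(A+s)+C(w)-C(A+s)+\mu(\kappa-\kappa_0).
\]
\end{lemma}
\begin{IEEEproof}
Put
\[
 v=S-L-s,\qquad c=\frac1{1+A+s},\qquad \tau=\frac As,\qquad
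 g(u)=\frac{m_0}{1+m_0u}.
\]
Then $\theta=\tau m_0$, $1+vc=(1+w)c$ and $\int g^2=m_0$. Integrals without
limits are over $[0,\infty)$.

\emph{Step 1: An auxiliary observation of $Y_2$.}
Let $\beta$ be a standard Brownian motion, let $\xi\sim N(0,1)$, and let
$Z_0\sim N(0,v)$. These are independent of each other and of $(H,Y_2)$. Define
\[
 O_u=uY_2+\beta_u,\qquad M_u=\E[Y_2|H,O_{[0,u]}],\qquad m(u)=\|Y_2-M_u\|^2 .
\]
The endpoint $O_u$ is a sufficient statistic for the path $O_{[0,u]}$. Given
$(X,\Omega)$, the variable $Y_2$ is Gaussian with unit variance. So by (F1),
\[
 I(\hY;O_T|X,\Omega)=I(Y_2;O_T|X,\Omega)-I(Y_2;O_T|H)
 =\frac12\int_0^T\Bigl(\frac1{1+u}-m(u)\Bigr)du .
\]
The integrand is nonnegative. As $T\to\infty$, the left side tends to $\kappa$,
by data processing and lower semicontinuity. Hence $m-g$ is integrable, and
\begin{equation}\label{eq.kap}
 \kappa-\kappa_0=-\frac12\int(m-g).
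\end{equation}

\emph{Step 2: The coupling.}
By the innovations theorem \cite{fukk72}, $W_u=O_u-\int_0^uM_x\,dx$ is a
standard Brownian motion for the filtration generated by $H$ and $O$. In
particular, $W$ is independent of $H$. Define
\[
 Y_a=\sqrt s\,X+\xi,\qquad Y_b=(S-s)X+\sqrt A\int g\,dW+Z_0 .
\]
The two noises are Gaussian and are independent of each other and of $H$. Their
variances are $1$ and $L+v=S-s$. So we may take
$Y=(\sqrt s\,Y_a+Y_b)/\sqrt S$. Let $K=(\Omega,Y_a,Y_2,\hY,O)$. Since $\hY$ and
$O$ are generated from $(Y_2,\Omega)$,
\begin{equation}\label{eq.genie}
 I(X;Y,\hY|\Omega)\le I(X;K|\Omega)+I(X;Y_b|K)=F_U(A+s)+I(X;Y_b|K).
\end{equation}

\emph{Step 3: An estimate that can be computed from $K$.}
Define
\begin{gather*}
 J=\sqrt A\,Y_2+\sqrt s\,Y_a,\qquad
 \tY=\frac{J-sX}{\sqrt A}=Y_2+\frac\xi{\sqrt\tau},\\
 M'_u=\E[Y_2|H,J,O_{[0,u]}],\qquad
 \cE_u=M'_u-M_u-\tau g(u)(\tY-M'_u).
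\end{gather*}
The variable $Y_2-\sqrt A\,J/(A+s)=(sZ_1-\sqrt{As}\,\xi)/(A+s)$ is independent
of $(X,\Omega,J)$. So $X$ is conditionally independent of $(Y_2,\hY,O)$ given
$(\Omega,J)$. We can therefore drop $X$ from the conditioning in $M'_u$, and
$M'_u$ is a function of $K$.

Given $H$, observing $J$ is the same as observing $\tY$. Hence
$\|Y_2-M'_u\|^2=m(u+\tau)$. Put $a=M'_u-M_u$ and $b=\tY-M'_u$. Both have mean
zero given $H$, and both are orthogonal to $Y_2-M'_u$, as is $\tY$. It follows
that
\begin{gather*}
 \|a\|^2=m(u)-m(u+\tau),\qquad \|b\|^2=1/\tau-m(u+\tau),\qquad
 \|a+b\|^2=m(u)+1/\tau,\\
 \E[\tY a]=\E[\tY(Y_2-M_u)]=m(u),\qquad \E[\tY b]=\E[\tY(\tY-Y_2)]=1/\tau .
\end{gather*}
In particular $\E[ab]=m(u+\tau)$. Since $\cE_u=a-\tau g(u)b$, we obtain
\begin{equation}\label{eq.cross}
 \E[X\cE_u]=0,\qquad \E[J\cE_u]=\sqrt A\,(m(u)-g(u)),
\end{equation}
and $\|\cE_u\|^2=m(u)+\tau g(u)^2-(1+\tau g(u))^2m(u+\tau)$. Put
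$\eta=(m-g)/g^2$. Because $g(u+\tau)=g(u)/(1+\tau g(u))$, the last identity
becomes
\begin{equation}\label{eq.eta}
 \|\cE_u\|^2=g(u)^2\,[\eta(u)-\eta(u+\tau)].
\end{equation}
This calculation is valid for every $\tau>0$, and $\eta$ does not depend on
$\tau$. So the continuous function $\eta$ is nonincreasing. Let $\nu$ be the
positive measure $-d\eta$.

\emph{Step 4: The size of the error.}
Let $D=\int(g-m_0/2)(m-g)=\int(g-m_0/2)g^2\eta$. We have
\[
 \int_0^y(g-m_0/2)g^2\,du=\frac{m_0}2\,y\,g(y)^2,
\]
which tends to $0$ as $y\to\infty$. Since $g^2\eta$ is integrable, Fubini's
theorem gives
\begin{equation}\label{eq.D}
 D=\frac{m_0}2\int y\,g(y)^2\,\nu(dy)\ge0 .
\end{equation}
Let $\pi(u)=(u+\tau)g(u+\tau)^2$. By \eqref{eq.eta} and the Cauchy--Schwarz
inequality,
\[
 \Bigl(\int g(u)\|\cE_u\|\,du\Bigr)^2
 \le\int\frac{g(u)^4}{\pi(u)}\,du\cdot\int\pi(u)\,\nu((u,u+\tau])\,du .
\]
For the first factor, note that $1+\tau g\le1+\theta$, $g^2\le m_0^2$ and
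$\int g^2=m_0$. Hence this factor is at most
\[
 (1+\theta)^2\int\frac{g(u)^2}{u+\tau}\,du
 \le(1+\theta)^2\int_0^{1/m_0}\frac{m_0^2}{u+\tau}\,du
 =(1+\theta)^2m_0^2\ln\Bigl(1+\frac1\theta\Bigr).
\]
For the second factor, note that $g(u+\tau)\le g(y)$ when $u\ge y-\tau$. Hence
this factor equals
\[
 \int\nu(dy)\int_{(y-\tau)^+}^y\pi(u)\,du
 \le\frac{3\tau}2\int y\,g(y)^2\,\nu(dy)=\frac{3\tau D}{m_0}.
\]
So $\cE=\int g(u)\cE_u\,du$ converges in $L^2$. By \eqref{eq.cfcond} and
\eqref{eq.D},
\begin{equation}\label{eq.err}
 \|\cE\|^2\le3\theta(1+\theta)^2\ln(1+1/\theta)\,D\le2vcD .
\end{equation}

\emph{Step 5: Conclusion.}
The definitions give
\[
 dW_u=\bigl[dO_u-M'_u\,du+\tau g(u)(J/\sqrt A-M'_u)\,du\bigr]
 -\sqrt A\,g(u)X\,du+\cE_u\,du .
\]
The bracket depends only on $K$. Integrate against $g$ over $[0,T]$ and take
the $L^2$ limit as $T\to\infty$. This shows that $Y_b-vX-\sqrt A\,\cE-Z_0$ is a
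function of $K$. Since $J$ is also a function of $K$, (F3) applies with
$\Xi=v(X-cJ)+\sqrt A\,\cE$.

We have $\|X-cJ\|^2=c^2(\E X^2+A+s)\le c$. By \eqref{eq.cross},
\eqref{eq.err} and \eqref{eq.kap},
\[
 \frac{\|\Xi\|^2}v\le vc-2cA\int g(m-g)+2cAD
 =vc-cL\int(m-g)=vc+2cL(\kappa-\kappa_0).
\]
The concave function $C$ lies below its tangent at $vc$, so
\[
 I(X;Y_b|K)\le C(vc)+\frac{cL(\kappa-\kappa_0)}{1+vc}
 =C(w)-C(A+s)+\mu(\kappa-\kappa_0).
\]
Substituting into \eqref{eq.genie} completes the proof.
\end{IEEEproof}

\subsection{Two lemmas needed for the lower bounds}

Here we use only CF with time sharing. Thus $U=V=\sigma$ is finite-valued,
$X_2\sim N(0,1)$ is independent of $(\sigma,X_1)$, $\E X_1^2\le1$, and $\hY$ is
generated from $(Y_2,\sigma)$. We do not impose \eqref{eq.con}. Put
\[
 t_1=I(X_1;Y,\hY|\sigma),\qquad
 t_2=I(X_1,X_2;Y_3|\sigma)-I(\hY;Y_2|X_1,\sigma).
\]

\begin{lemma}\label{lem.tan}
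If such a distribution has $t_1+\mu t_2>(1+\mu)R_{CF}$, then $R_{SF}>R_{CF}$.
\end{lemma}
\begin{IEEEproof}
We have $T_1=t_1$, $T_2\ge t_2$ and $\Gamma=0$. By \eqref{eq.con2}, a
distribution of this form with $t_1\le t_2$ is admissible and has rate $t_1$.

Gaussian CF with quantization variance $m/(1-m)$ has the pair
$\bigl(C(S+A-Am),\,C(S+B)+\frac12\ln m\bigr)$. Use it with $m=m_0(1+2x\delta)$
for a fraction $1-\delta$ of the time, and use the given distribution
otherwise. The resulting pair is
\[
 (R_{CF},R_{CF})+\delta\,(t_1-R_{CF}-\mu x,\ t_2-R_{CF}+x)+O(\delta^2).
\]
By the hypothesis, we can choose $x$ so that the coefficient $(a,b)$ of
$\delta$ has $0<a<b$. Now take $\delta$ small.
\end{IEEEproof}

\begin{lemma}\label{lem.herm}
Let $\varrho=\frac{A(1+w)}{(1+A)w}\bigl(1-\frac{m_0}{1+w}\bigr)^2$. Then
$R_{SF}>R_{CF}$ if
\begin{equation}\label{eq.h2}
 \mu>(1+\mu)^2w^2,
\end{equation}
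or if, for some integer $k\ge2$,
\begin{equation}\label{eq.hk}
 \binom k2\varrho^{k-2}\mu(1-m_0)^2>(1+\mu)w^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Expectations, norms and densities $q$ refer to the Gaussian CF distribution. In
it, $\hY=Y_2+\sqrt\Delta\,N$ with $N\sim N(0,1)$ and $\Delta=m_0/(1-m_0)$.

\emph{Step 1: The second variation.}
Let $\phi=\phi(X_1)$ and $\psi=\psi(Y_2,N)$ be bounded, with $\E\phi=0$ and
$\E[\psi|Y_2]=0$. Let $\sigma$ be a uniform sign. Given $\sigma$, multiply the
density of $X_1$ by $1+\epsilon\sigma\phi$, and multiply the density of $\hY$
given $Y_2$ by $1+\epsilon\sigma\psi$. The average power is unchanged.

For a nondegenerate Gaussian vector $G$ formed from the variables of the model,
the new density is
$q(G)\,(1+\epsilon\sigma\E[\phi+\psi|G]+\epsilon^2\E[\phi\psi|G])$. After
averaging over $\sigma$, its entropy changes by
\[
 -\epsilon^2\E[\phi\psi\ln q(G)]-\frac{\epsilon^2}2\|\E[\phi+\psi|G]\|^2
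 +O(\epsilon^3).
\]
Up to a constant,
\[
 t_1+\mu t_2=h(Y,\hY|\sigma)+\mu h(Y_3|\sigma)-(1+\mu)h(\hY|X_1,\sigma)
 +\mu h(\hY|Y_2,\sigma).
\]
Therefore
$t_1+\mu t_2=(1+\mu)R_{CF}+\frac12\epsilon^2\mathcal Q+O(\epsilon^3)$, where
\begin{align*}
 \mathcal Q&=2\E[\phi\psi\Phi]-\|\E[\phi+\psi|Y,\hY]\|^2-\mu\|\E[\phi|Y_3]\|^2
 +(1+\mu)\|\E[\psi|X_1,\hY]\|^2-\mu\|\psi\|^2,\\
 \Phi&=-\ln q(Y,\hY)-\mu\ln q(Y_3)+(1+\mu)\ln q(\hY|X_1)-\mu\ln q(\hY|Y_2).
\end{align*}
By Lemma~\ref{lem.tan}, it suffices to make $\mathcal Q$ positive. The form
$\mathcal Q$ is continuous in $L^4$. So we may use polynomials $\phi$ and
$\psi$, and then truncate and recenter them.

\emph{Step 2: The perturbation.}
Let $H_k$ be the Hermite polynomial of degree $k$, normalized in $L^2$ of
$N(0,1)$. Put $\bar Y_2=Y_2/\sqrt{1+A}$, and take $\phi=a\phi_0$ and
$\psi=-b\psi_0$, where
\[
 \phi_0=H_k(X_1),\qquad \psi_0=H_{k-2}(\bar Y_2)H_2(N).
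\]
Since $\Var(\hY|Y)=(1+\Delta)(1+w)/(1+S)$, we have
\begin{equation}\label{eq.stat}
 \Delta/\Var(\hY|Y)=m_0-\mu(1-m_0).
\end{equation}
The coefficient of $N^2$ in $2\Phi$ is $\Delta/\Var(\hY|Y)-(1+\mu)m_0+\mu$,
which vanishes by \eqref{eq.stat}. So $\Phi$ is affine in $N$, and
$\E[\phi\psi\Phi]=0$.

The estimate
$\hat X=\E[X_1|Y,\hY]=(\sqrt S\,Y+\sqrt A(1-m_0)\hY)/(1+w)$ has variance
$\omega^2=w/(1+w)$, and
\[
 (\E[\hat X\bar Y_2])^2=\varrho\,\omega^2,\qquad
 (\E[\hat XN])^2=\frac{\mu(1-m_0)}{1+w}.
\]
The Hermite generating function gives
$\E[\phi_0|Y,\hY]=\omega^kH_k(\hat X/\omega)$. It also gives
\[
 c_k:=\E\bigl[\psi_0\E[\phi_0|Y,\hY]\bigr]
 =\binom k2^{1/2}(\E[\hat X\bar Y_2])^{k-2}(\E[\hat XN])^2 .
\]
Hence
\begin{equation}\label{eq.ck}
 c_k^2=\omega^{2k}\binom k2\varrho^{k-2}\frac{\mu^2(1-m_0)^2}{w^2}.
\end{equation}
In the same way, $\|\E[\phi_0|Y_3]\|^2=(S/(1+S+B))^k\le\omega^{2k}$. Thus
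\[
 \mathcal Q\ge-(1+\mu)\omega^{2k}a^2+2c_kab-d_kb^2,
\]
where $d_k=\mu+\|\E[\psi_0|Y,\hY]\|^2-(1+\mu)\|\E[\psi_0|X_1,\hY]\|^2$. The
right side is positive for some $(a,b)$ if $c_k^2>(1+\mu)\omega^{2k}d_k$.

Given $(X_1,\hY)$, the variables $\psi_0$ and $Y$ are independent. So
$\|\E[\psi_0|Y,\hY]\|\le\|\E[\psi_0|X_1,\hY]\|$, and $d_k\le\mu$. With
\eqref{eq.ck}, this shows that \eqref{eq.hk} is sufficient.

For $k=2$, the two norms equal $\Delta/\Var(\hY|Y)$ and $m_0$. By
\eqref{eq.stat}, $d_2=\mu(1+\mu)(1-m_0)^2$. With \eqref{eq.ck}, this shows that
\eqref{eq.h2} is sufficient.
\end{IEEEproof}

\end{document}
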